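\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathbf{J}}
\begin{document}

\title{Only Erasure Channels Have a Tame Finite-Dimensional Recursion for Their Polarized Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the erasure channel, the capacities of all polarized subchannels follow from a recursion on one real number. We prove that no other binary-input memoryless channel has such a recursion in any fixed number of real variables, provided that the formulas are tame. Tame formulas include those built from arithmetic, exponentials, logarithms, the Gaussian tail function, inverses and case distinctions. We also prove converses for code construction under successive cancellation decoding with any subexponential list size. On every non-erasure channel, order-preserving scalar constructions stay a fixed distance below the symmetric capacity. So does every tame recursion that creates no capacity and selects only subchannels that it rates as nearly perfect. On the Gaussian channel, codes designed by the Gaussian approximation at the true signal-to-noise ratio have block error probability tending to one at every fixed positive rate, even when the approximation is evaluated without numerical error. The coding results are asymptotic in the block length, and the gaps are not explicit.
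\end{abstract}

\section{Introduction}
Polar codes achieve the symmetric capacity $I(W)$ of every binary-input memoryless channel (BMC) $W$ \cite{arikan}. To build a code of length $L$, one must find out which of the subchannels $W_L^{(i)}$ have capacity close to one. For the binary erasure channel (BEC) this is easy, because one polarization step maps a capacity $x$ to $x^2$ and $2x-x^2$.

For other channels there are two lines of work. The first tracks the whole distribution of the log-likelihood ratio (LLR). It includes density evolution \cite{mori}, exact representations \cite{jiao,xu}, and quantized versions whose state grows with the required accuracy \cite{talvardy,pedarsani}. The second looks for a small recursion like that of the BEC. It includes the widely used Gaussian approximation (GA) \cite{chung,trifonov}, the reciprocal channel approximation \cite{ochiai} and the polarization weight \cite{he}. In the same spirit, Qi and Wang \cite{qiwang} decompose $I(W_L^{(i)})$ into conditional entropies attached to trees. They evaluate each tree by a merging operation, which replaces several observations by one virtual observation described by a single amplitude.

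The known limitations do not settle whether the second line can succeed. The growth of the output alphabet is no obstruction by itself: the Gaussian channel has a continuum of outputs, yet one number describes all its parallel combinations. Tal's lower bound \cite{tal} concerns degrading a worst-case channel to a finite alphabet. Dai \emph{et al.} \cite{dai} observed that the GA can perform badly at large lengths. They traced the loss to the numerical approximation of its update function and proposed more accurate ones.

\textbf{We show that the BEC is the only channel with a closed-form recursion of fixed dimension, and that this has a price in rate.} Here closed-form means tame in the sense of definition \ref{def:tame}. The coding statements refer to successive cancellation decoding with list size $2^{o(L)}$.
\begin{itemize}
\item Let $W$ be any non-erasure BMC and let $V$ range over its subchannels. For every $d$, the $d+1$ capacities $I(V),I(V^-),I(V^{--}),\ldots$ are not tame functions of $d$ real numbers, however those numbers are obtained. Hence no tame recursion of fixed dimension computes the subchannel capacities (theorem \ref{thm:main} and corollary \ref{cor:rec}).
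\item Every non-erasure BMC has a positive rate loss that no order-preserving scalar construction avoids, even if it is retuned for each length (theorem \ref{thm:ordered}). There is also a positive loss for each tame recursion, of any dimension, that creates no capacity and selects only subchannels that it rates as nearly perfect (theorem \ref{thm:tame}).
\item On the Gaussian channel, the GA designed at the true signal-to-noise ratio (SNR) achieves no positive rate: its block error probability tends to one. The same holds for the reciprocal channel approximation, and for the merging rule of \cite{qiwang} when it is iterated along the polar recursion (theorem \ref{thm:ga}).
\end{itemize}

The proof of the first result starts from the fact that every Gaussian channel is a limit of subchannels of $W$. Near a Gaussian channel we then find deviations in infinitely many directions, with sizes that decay at rationally independent exponential rates. A smooth relation among the capacities would have to be stationary in each of these directions, and we show that this is impossible.

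Section \ref{sec:pre} fixes the setting. Section \ref{sec:gauss} finds the Gaussian limits, and section \ref{sec:main} proves the main theorem. Section \ref{sec:app} draws the consequences for recursions and for code construction. Section \ref{sec:dis} closes with open questions.

\emph{Notations:} $\log$ is to base 2, and $Q$ is the standard Gaussian tail function. A word is a finite string over $\{-,+\}$. Its length is $|s|$, its number of plus signs is $\mathrm{wt}(s)$, and $-^k$, $+^k$ are runs of $k$ equal letters. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. Smooth means $C^\infty$. The norm $\|\phi\|_p$ is the largest supremum norm of a derivative of $\phi$ of order at most $p$.

\section{Preliminary}\label{sec:pre}
\subsection{Polar code}
The facts in this subsection are standard \cite{arikan}, \cite[Ch.~4]{mct}. For a BMC $V$ with uniform input $X$ and output $Y$, put
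\[
\Lambda=\ln\frac{V(Y|X)}{V(Y|1-X)}\in(-\infty,\infty],\qquad T=\tanh(\Lambda/2).
\]
We identify $V$ with the law of $|T|$ on $[0,1]$. Thus every channel is a mixture of the binary symmetric channels $B_\theta$ with crossover probability $(1-\theta)/2$. Under weak convergence the channels form a compact metric space. We call $V$ an \emph{erasure channel} if $|T|\in\{0,1\}$ almost surely.

The serial combination $U\boxtimes V$ multiplies independent copies of $T$. The parallel combination $U\circledast V$ adds independent copies of $\Lambda$. Both operations are commutative, associative, continuous, and affine in each argument. Put $V^-=V\boxtimes V$ and $V^+=V\circledast V$, and define $V^s$ by applying the letters of $s$ from left to right. For $L=2^l$ we have $W_L^{(i)}=W^s$, where $s$ is the $l$-bit expansion of $i-1$ with $0$ read as $-$. We identify indices with words.

Let $m_k(V)=\E T^{2k}$ and $c_k=1/(2k(2k-1)\ln2)$, so that $\sum_{k\ge1}c_k=1$. Then
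\begin{gather}
m_k(U\boxtimes V)=m_k(U)m_k(V),\qquad I(V)=\sum_{k\ge1}c_km_k(V),\label{eq:mom}\\
I(U\boxtimes V)+I(U\circledast V)=I(U)+I(V),\qquad I(V)=2^{-k}\sum_{|s|=k}I(V^s).\label{eq:cons}
\end{gather}
We always have $m_1^2\le m_2$. For a non-erasure channel, $1>m_1>m_2>\cdots>0$. The error probability satisfies $1-2P_e=\E|T|$. This quantity is multiplicative under $\boxtimes$ and is at least $I$.

The measure $\nu_V(d\lambda)=e^{-\lambda/2}\Pr(\Lambda\in d\lambda)$ on $\R$ is even. Its mass is the Bhattacharyya parameter $Z(V)=\E\sqrt{1-T^2}$, and $\nu_{U\circledast V}=\nu_U*\nu_V$. For bounded even $\phi$,
\begin{equation}\label{eq:nu}
\E[\phi(\Lambda);\Lambda<\infty]=\int\phi(\lambda)\cosh(\lambda/2)\,\nu_V(d\lambda).
\end{equation}

The Gaussian channel $G_\gamma$ of SNR $\gamma$ has $\Lambda\sim\mathcal N(2\gamma,4\gamma)$. Hence $G_\gamma^+=G_{2\gamma}$ and
\begin{equation}\label{eq:nug}
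\nu_{G_\gamma}(d\lambda)=\frac{e^{-\gamma/2}}{\sqrt{8\pi\gamma}}\,e^{-\lambda^2/(8\gamma)}\,d\lambda .
\end{equation}
Write $\mu_k(\gamma)=m_k(G_\gamma)$. As $\gamma\to0$, we have $\mu_1=\gamma-\gamma^2+O(\gamma^3)$ and $\mu_2=O(\gamma^2)$. Every $G_\gamma^s$ has a finite, atomless LLR, so it is a non-erasure channel.

\subsection{Basic definitions}
Some restriction on formulas is needed. The maps $x\mapsto2x$ and $x\mapsto2x+1$ store a whole word in one integer, and an entire function can take arbitrary values on the integers. We exclude such lookup tables as follows.

\begin{definition}\label{def:tame}
\textit{A set or function is tame if it is definable, with real parameters, in the Pfaffian closure of the structure $\R_{\rm an}$ \cite{speissegger}.}
\end{definition}

Tame functions include polynomials, $\exp$, $\log$, $Q$, and every real-analytic function restricted to a compact box. The class is closed under composition, inversion, finite case distinctions, optimization over real variables, and antiderivatives of continuous functions of one variable. It excludes the floor function and the sine on the whole line.

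This structure is o-minimal \cite{speissegger} and has analytic cell decomposition \cite{lion}. In an o-minimal structure, images and closures do not increase dimension \cite[Ch.~4]{dries}. We use only the following consequence.
\begin{quote}
\textbf{(T)} If $S\subseteq\R^d$ and $h:S\to\R^{d+1}$ are tame, then the closure of $h(S)$ is a finite union of smooth submanifolds of dimension at most $d$.
\end{quote}

\begin{definition}\label{def:rec}
\textit{A tame recursion of dimension $d$ consists of tame maps $f_-,f_+:\R^d\to\R^d$ and $g:\R^d\to[0,1]$. From an initial state $x_\emptyset$ it produces the states $x_{s\pm}=f_\pm(x_s)$ and the estimates $\hat I_s=g(x_s)$.}
\end{definition}

\textbf{Remark 1:} A level counter, the block length and finitely many tunable coefficients can all be included in the state.

We next specify codes and decoders. An asymmetric channel is used with a uniform scrambling sequence known to the receiver. This makes it symmetric and preserves the law of $|T|$. The input bits $U_i$ with indices in the information set $\A(L)$ are independent and uniform. Each frozen bit may be any function of the earlier bits, which covers polarization-adjusted convolutional codes.

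A \emph{successive list decoder} keeps, after bit $i$, a list of candidates for $U_1^i$. This list depends on the output $y$ only through the path metrics $W_L^{(j)}(y,v_1^{j-1}|v_j)$ with $j\le i$ and $v_1^j\in\{0,1\}^j$. Decoding succeeds only if every list contains the true prefix. Successive cancellation and its list version \cite{list} are of this form.

\begin{definition}\label{def:dec}
\textit{Information sets $\A(L)$, given for infinitely many $L$, are decodable on $W$ if, for some choice of frozen bits, successive list decoders with list size $2^{o(L)}$ succeed with probability bounded away from zero. The section of $\A(L)$ at a word $p$ is $\A_p=\{u:pu\in\A(L)\}$, and the local rate is $R_p=|\A_p|/2^{l-|p|}$.}
\end{definition}

\begin{property}\label{pr:local}
\textit{If the sets $\A(L)$ are decodable on $W$, then $R_p\le I(W^p)+o(1)$ for every fixed word $p$.}
\end{property}
\begin{IEEEproof}
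See the appendix.
\end{IEEEproof}

\begin{property}\label{pr:cross}
\textit{If $U\ne V$ and $I(U)=I(V)$, then $I(U^w)>I(V^w)$ for some word $w$.}
\end{property}
\begin{IEEEproof}
Otherwise \eqref{eq:cons} forces $I(U^w)=I(V^w)$ for all $w$. Taking $w=-^j$ gives $\sum_kc_km_k(U)^K=\sum_kc_km_k(V)^K$ for every $K=2^j$. Suppose that the moments agree for $k<k_0$. Cancel those terms, take $K$-th roots and let $K\to\infty$. Since the moments are nonincreasing in $k$, we get $m_{k_0}(U)=m_{k_0}(V)$. Thus all moments agree, and $U=V$.
\end{IEEEproof}

\section{Gaussian limits of polarized subchannels}\label{sec:gauss}
\subsection{Combining many weak channels}
For a function $\phi$ on $\R$ that is bounded together with all its derivatives, define
\[
P_U\phi(x)=\E[\phi(x+\Lambda);\Lambda<\infty],\qquad H_\gamma=P_{G_\gamma},
\]
where $\Lambda$ is the LLR of $U$. These operators are contractions in the supremum norm. They commute with each other and with the derivative $\partial$, and $P_{U\circledast V}=P_UP_V$.

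\begin{property}\label{pr:taylor}
\textit{There are differential operators $D_0=1$, $D_1=2\partial+2\partial^2$, $D_2,\ldots$ with constant coefficients, and constants $C_J,C$, such that for all channels $U$ and integers $J,n\ge1$,
\begin{align}
\Big\|P_U\phi-\sum_{j<J}m_j(U)D_j\phi\Big\|_0&\le C_J\,m_J(U)\|\phi\|_{2J},\label{eq:t1}\\
\Big\|H_\gamma\phi-\sum_{j<J}\frac{\gamma^j}{j!}D_1^j\phi\Big\|_0&\le C_J\,\gamma^J\|\phi\|_{2J},\label{eq:t2}\\
\big\|P_U^n\phi-H_{nm_1(U)}\phi\big\|_0&\le C\,n\,m_2(U)\|\phi\|_4.\label{eq:t3}
\end{align}}
\end{property}
\begin{IEEEproof}
For $\theta<1$,
\[
P_{B_\theta}\phi(x)=\sum_\pm\frac{1\pm\theta}{2}\,\phi(x\pm2\operatorname{artanh}\theta).
\]
The right side is smooth and even in $\theta\in(-1,1)$. Let $D_j\phi(x)$ be its Taylor coefficient of $\theta^{2j}$. For $U=B_\theta$ with $\theta\le1/2$, \eqref{eq:t1} is Taylor's theorem. For $1/2<\theta\le1$ it holds because every term on its left side is $O(\|\phi\|_{2J})$. Averaging over $\theta$ gives the general case.

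The bound \eqref{eq:t2} is Taylor's formula for the semigroup $H_\gamma$, whose generator is $D_1$. Taking $J=2$ in both bounds and using $m_1^2\le m_2$ gives \eqref{eq:t3} for $n=1$. Replacing one factor at a time, as in Lindeberg's method, gives it for every $n$.
\end{IEEEproof}

In particular, for channels $U_k$ and integers $r_k$,
\begin{equation}\label{eq:clt}
\frac{m_2(U_k)}{m_1(U_k)}\to0\ \text{ and }\ 2^{r_k}m_1(U_k)\to\gamma\in(0,\infty)\quad\Longrightarrow\quad U_k^{+^{r_k}}\to G_\gamma .
\end{equation}
Here $r_k\to\infty$ automatically, because $m_1\le m_2/m_1$.

\subsection{Every SNR occurs}
Let $\Omega(W)$ be the closure of the set of all $W^s$. Let $\Omega_G$ be the closure of the set of all $G_\gamma^s$ with $\gamma>0$. Both sets are compact and are mapped into themselves by the two transforms.

\begin{theorem}\label{thm:gauss}
\textit{If $W$ is a non-erasure channel, then $\Omega_G\subseteq\Omega(W)$. Moreover, given $V_0,\ldots,V_q\in\Omega_G$, there are words $p_0,\ldots,p_q$ of a common length such that each $W^{p_i}$ is as close to $V_i$ as we wish.}
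\end{theorem}
\begin{IEEEproof}
\textbf{Step 1: One Gaussian limit.}
Let $\Sigma$ be the set of $\sigma\in\R/\mathbb Z$ such that $G_{2^t}\in\Omega(W)$ for all $t\equiv\sigma$. It is closed. By \eqref{eq:clt}, $\sigma$ belongs to $\Sigma$ whenever there are $U_k\in\Omega(W)$ with
\begin{equation}\label{eq:crit}
m_2(U_k)/m_1(U_k)\to0,\qquad \log m_1(U_k)\to\sigma\pmod 1.
\end{equation}
A subsequence of $U_k=W^{-^k}$ satisfies this for some $\sigma$, because $m_2(W)<m_1(W)$. Hence $\Sigma$ is nonempty. If $\sigma\in\Sigma$, the choice $U_k=G_{2^{\sigma-k}}^-$ shows that $2\sigma\in\Sigma$.

\textbf{Step 2: All Gaussian limits.}
Take $\sigma$ in a minimal nonempty closed subset of $\Sigma$ that is invariant under doubling. By minimality, $2^k\sigma\to\sigma\pmod1$ along some sequence $k\to\infty$. Fix a real representative of $\sigma$ and put $\gamma_0=2^\sigma$. We show by induction on $h\ge0$ that
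\begin{equation}\label{eq:ind}
\sigma-h2^i\gamma_0/\ln2\in\Sigma\qquad\text{for all }i\in\mathbb Z.
\end{equation}
The case $h=0$ is clear. Assume \eqref{eq:ind} for $h$, fix $i$, and put
\[
\gamma_k=2^{i-k}\gamma_0\exp(-h2^{i-k}\gamma_0).
\]
The hypothesis gives $G_{\gamma_k}\in\Omega(W)$. Hence $U_k=G_{\gamma_k}^{-^k}$ lies in $\Omega(W)$, and $m_2(U_k)/m_1(U_k)\to0$. Since $\ln\mu_1(\gamma)=\ln\gamma-\gamma+O(\gamma^2)$,
\[
\log m_1(U_k)=2^k(i-k)+2^k\sigma-(h+1)2^i\gamma_0/\ln2+o(1).
\]
Along the chosen sequence of $k$, \eqref{eq:crit} gives \eqref{eq:ind} for $h+1$. The points in \eqref{eq:ind} are dense, so $\Sigma=\R/\mathbb Z$. Thus $\Omega(W)$ contains every $G_\gamma$, and therefore contains $\Omega_G$.

\textbf{Step 3: A common length.}
Let $U_k=W^{-^k}$ and choose $r_k$ with $2^{r_k}m_1(U_k)^2\in[1,2]$. Pass to a subsequence on which this number tends to some $\gamma^*$. Fix an integer $a\ge0$, and apply \eqref{eq:t3} to $\tanh^2(x/2)$ and $\tanh^4(x/2)$. As $\Pr(\Lambda=\infty)\le m_2$, we obtain
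\[
m_1(U_k^{+^a})=(1+o(1))\,2^am_1(U_k),\qquad m_2(U_k^{+^a})=O(m_2(U_k)).
\]
By \eqref{eq:mom} and \eqref{eq:clt}, the subchannel of $W$ indexed by $-^k\,+^a\,-\,+^{r_k-2a}$ tends to $G_{\gamma^*}$. This word has length $k+1+r_k-a$.

By Step 2 applied to $G_{\gamma^*}$, there are words $w_i$ with $G_{\gamma^*}^{w_i}$ close to $V_i$. Let $p_i$ be the word above with $a=|w_i|$, followed by $w_i$. All $p_i$ have length $k+1+r_k$, and $W^{p_i}\to G_{\gamma^*}^{w_i}$ as $k\to\infty$.
\end{IEEEproof}

\section{Independence of the subchannel capacities}\label{sec:main}
For $d\ge1$ define the continuous map
\[
\J_d(V)=\big(I(V),I(V^-),\ldots,I(V^{-^d})\big)\in\R^{d+1}.
\]
On erasure channels its values lie on the curve $(x,x^2,x^4,\ldots)$. Every other channel behaves very differently.

\begin{theorem}\label{thm:main}
\textit{Let $W$ be a non-erasure channel and $d\ge1$. The closure of $\{\J_d(W^s):s\text{ a word}\}$ is not contained in any countable union of smooth submanifolds of $\R^{d+1}$ of dimension at most $d$.}
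\end{theorem}

We first prepare two tools.

\subsection{Combining never makes a test constant}
A \emph{test} is a finite linear combination of the constant function and of functions $U\mapsto I(U\boxtimes V')$, where $V'$ is a channel. By \eqref{eq:mom}, a test has the form
\[
\psi(U)=a_0+\sum_{k\ge1}a_km_k(U),\qquad a_k=O(c_k).
\]
The number $a_k$ is the Taylor coefficient of $\theta^{2k}$ in $\psi(B_\theta)$. Thus $\psi$ is constant if and only if $a_k=0$ for all $k\ge1$.

\begin{property}\label{pr:test}
\textit{Let $\psi$ be a nonconstant test and $V$ a non-erasure channel. Then $U\mapsto\psi(U\boxtimes V)$ and $U\mapsto\psi(U\circledast V)$ are nonconstant tests.}
\end{property}
\begin{IEEEproof}
The first function is a test by associativity. Its coefficients are $a_km_k(V)$ with $m_k(V)>0$, so it is nonconstant. The second function is a test because \eqref{eq:cons} gives
\[
I\big((U\circledast V)\boxtimes V'\big)=I\big(U\boxtimes(V\circledast V')\big)-I(U\boxtimes V)+I(V\boxtimes V').
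\]

Suppose that it is constant. Subtract a constant from $\psi$ so that $\psi(B_1)=0$. Taking $U=B_1$ shows that $\psi(U\circledast V)=0$ for all $U$. Now $\psi(B_\theta)=\sum_{k\ge1}a_k(\theta^{2k}-1)=O(1-I(B_\theta))$. Hence the continuous even function
\[
\kappa(\lambda)=\psi(B_{|\tanh(\lambda/2)|})\cosh(\lambda/2)
\]
is $O((1+|\lambda|)e^{-|\lambda|/2})$, and its Fourier transform is real-analytic. By \eqref{eq:nu}, $\psi(U\circledast V)=\int\kappa\,d(\nu_U*\nu_V)$. Letting $U$ range over the binary symmetric channels gives $\kappa*\nu_V=0$. The Fourier transform of $\nu_V$ is continuous and equals $Z(V)>0$ at the origin. So the transform of $\kappa$ vanishes near the origin, and hence everywhere. Thus $\psi=0$, a contradiction.
\end{IEEEproof}

\subsection{Expansion around a Gaussian channel}
\begin{property}\label{pr:generic}
\textit{There is $\eta>0$ such that $\mu_1'(\eta)\ne0$ and the numbers $\ln\mu_j(\eta)$, $j\ge1$, are linearly independent over the rationals.}
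\end{property}
\begin{IEEEproof}
For real $a_1,\ldots,a_J$, put $\kappa(\lambda)=\cosh(\lambda/2)\sum_ja_j(1-\tanh^{2j}(\lambda/2))$. This function is even and is $O(e^{-|\lambda|/2})$. By \eqref{eq:nu} and \eqref{eq:nug},
\[
\sum_ja_j(1-\mu_j(\eta))=\frac{e^{-\eta/2}}{\sqrt{8\pi\eta}}\,h\Big(\frac1{8\eta}\Big),\qquad h(z)=\int\kappa(\lambda)e^{-z\lambda^2}d\lambda.
\]
In particular, each $\mu_j$ is real-analytic on $(0,\infty)$, and $1-\mu_j=O(e^{-\eta/2})$ as $\eta\to\infty$.

Suppose that $\sum_ja_j\ln\mu_j$ vanishes identically. Then the left side above is $O(e^{-\eta})$, so $h$ vanishes to infinite order as $z\downarrow0$. All moments of $\kappa$ therefore vanish. Its Fourier transform is analytic, so $\kappa=0$ and all $a_j$ are zero.

Consequently each nontrivial rational relation holds for at most countably many $\eta$. There are countably many such relations, and $\mu_1'$ has at most countably many zeros. Any other $\eta$ will do.
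\end{IEEEproof}

Fix $\gamma>0$. For a function $\Theta$ of channels, write
\[
\Theta'(U)=\frac{d}{d\epsilon}\Theta\big((1-\epsilon)G_\gamma+\epsilon U\big)\Big|_{\epsilon=0}.
\]
The mixtures in this formula need not lie in $\Omega_G$. The next property shows that the values of $\Theta$ on $\Omega_G$ nevertheless constrain $\Theta'$. Its proof uses non-resonance of decay rates, a device familiar from Poincar\'e's normal forms.

\begin{property}\label{pr:flat}
\textit{Let $\Theta(V)=F(I(V^{w_0}),\ldots,I(V^{w_d}))$, where $F$ is smooth and $w_0,\ldots,w_d$ are words. Suppose that $\Theta$ vanishes on a neighborhood of $G_\gamma$ in $\Omega_G$. Then, for every $j\ge1$, the Taylor coefficient of $\theta^{2j}$ in $\Theta'(B_\theta\circledast G_\gamma)$ is zero.}
\end{property}
\begin{IEEEproof}
\textbf{Step 1: A sequence tending to $G_\gamma$.}
Take $\eta$ from property \ref{pr:generic} and let $K=2^k\to\infty$. Since $\mu_1'(\eta)\neq0$, we can choose $\eta_k=\eta+O(1/K)$ such that $n=\gamma/\mu_1(\eta_k)^K$ is a power of two, say $n=2^r$. Put
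\[
U_k=G_{\eta_k}^{-^k},\qquad V_k=U_k^{+^r}\in\Omega_G,\qquad y_1=m_1(U_k),\qquad y_j=\frac{m_j(U_k)}{m_1(U_k)}\quad(j\ge2).
\]
Thus $ny_1=\gamma$. For each fixed $j$ we have $y_j\asymp\rho_j^K$, where $\rho_1=\mu_1(\eta)$ and $\rho_j=\mu_j(\eta)/\mu_1(\eta)$ for $j\ge2$. The $\rho_j$ lie in $(0,1)$, tend to zero, and have rationally independent logarithms. Their maximum is $\rho_*=\max(\rho_1,\rho_2)$. By \eqref{eq:clt}, $V_k\to G_\gamma$. Hence $\Theta(V_k)=0$ for all large $k$.

\textbf{Step 2: Expansions.}
Let $\alpha$ range over finitely supported sequences of nonnegative integers, and write $y^\alpha=\prod_jy_j^{\alpha_j}$. We say that a sequence $a(k)$ \emph{has an expansion} if there are constants $a_\alpha$ such that, for every $\epsilon>0$,
\begin{equation}\label{eq:exp}
a(k)=\sum_{\alpha:\,\rho^\alpha>\epsilon}a_\alpha y^\alpha+O(\epsilon^K).
\end{equation}
Each of these sums is finite. The coefficients are unique, because $y^\alpha\asymp(\rho^\alpha)^K$ and distinct $\alpha$ give distinct $\rho^\alpha$.

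Sums and products of such sequences have expansions. So do smooth functions of finitely many of them, by Taylor's theorem and the bound $a(k)-a_0=O(\rho_*^K)$. The coefficient of the single variable $y_j$ obeys the chain rule.

We use the same terminology for sequences of operators. The coefficients are then constant-coefficient differential operators, possibly composed with $H_\gamma$. The remainder applied to $\phi$ must be $O(\epsilon^K\|\phi\|_p)$ in the supremum norm, for some $p$ depending on $\epsilon$. All our operators commute with differentiation, so products again have expansions.

\textbf{Step 3: Expansion of $P_{V_k}$.}
Put $\Delta=P_{U_k}-H_{y_1}$. The terms with $j\le1$ in \eqref{eq:t1} and \eqref{eq:t2} cancel. Since $n=\gamma/y_1$, for every $J\ge2$,
\[
n\Delta=\gamma\sum_{2\le j<J}\Big(y_jD_j-\frac{y_1^{j-1}}{j!}D_1^j\Big)+O\big(y_J+y_1^{J-1}\big).
\]
So $n\Delta$ has an expansion with no constant term. Now multiply out $P_{V_k}=(H_{y_1}+\Delta)^n$. For a fixed $q$, group the terms containing at least $q$ factors $\Delta$ by the positions of the first $q$ of them. This gives
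\[
P_{V_k}=\sum_{i<q}\binom ni\Delta^iH_{\gamma-iy_1}+\sum_{1\le a_1<\cdots<a_q\le n}\Delta^qH_{y_1}^{a_q-q}P_{U_k}^{n-a_q}.
\]
The last sum applied to $\phi$ is at most $\|(n\Delta)^q\phi\|_0=O(\rho_*^{qK}\|\phi\|_{4q})$. In the first sum,
\[
\binom ni\Delta^i=\frac{(n\Delta)^i}{i!}\prod_{h<i}\Big(1-\frac{hy_1}{\gamma}\Big),
\]
and $H_{\gamma-iy_1}$ has a Taylor expansion in $y_1$. As $q$ is arbitrary, $P_{V_k}$ has an expansion. Its constant term is $H_\gamma$. For $j\ge2$, the coefficient of $y_j$ comes only from $i=1$ and equals $\gamma D_jH_\gamma$.

\textbf{Step 4: Comparing coefficients.}
Let $w$ be a word and $N=2^{|w|}$. The LLR of $V^w$ is computed from $N$ independent LLRs of $V$ by the operations
\[
\lambda+\lambda'\qquad\text{and}\qquad\ln(1+e^{\lambda+\lambda'})-\ln(e^\lambda+e^{\lambda'}).
\]
All their derivatives of positive order are bounded. The function $\lambda\mapsto I(B_{|\tanh(\lambda/2)|})$ is bounded together with all its derivatives. Hence there is a function $\phi_w$ on $\R^N$, bounded together with all its derivatives, such that
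\begin{equation}\label{eq:multi}
I(V^w)=\big(P_V^{(1)}\cdots P_V^{(N)}\phi_w\big)(0)
\end{equation}
whenever $V$ has a finite LLR. The superscript indicates the coordinate on which an operator acts. Define
\[
e_j(w)=\sum_{a=1}^N\big(D_j^{(a)}H_\gamma^{(1)}\cdots H_\gamma^{(N)}\phi_w\big)(0),\qquad E_j=\sum_{i=0}^d(\partial_iF)\,e_j(w_i),
\]
where $\partial_iF$ is evaluated at $(I(G_\gamma^{w_0}),\ldots,I(G_\gamma^{w_d}))$.

By \eqref{eq:multi} and \eqref{eq:t1}, $E_j$ is the coefficient of $\theta^{2j}$ in $\Theta'(B_\theta\circledast G_\gamma)$. By \eqref{eq:multi} and Steps 2 and 3, $\Theta(V_k)$ has an expansion in which $y_j$ has coefficient $\gamma E_j$ for $j\ge2$. This sequence is eventually zero, so uniqueness gives $E_j=0$ for $j\ge2$. Finally, $E_1$ is the derivative of $t\mapsto\Theta(G_t)$ at $t=\gamma$. It is zero because $G_t\in\Omega_G$ for all $t>0$.
\end{IEEEproof}

\subsection{Proof of theorem \ref{thm:main}}
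\begin{IEEEproof}
Suppose that the theorem fails. By theorem \ref{thm:gauss}, $\J_d(\Omega_G)$ lies in a countable union of smooth submanifolds of dimension at most $d$. Such a union is covered by countably many compact sets $C$, each with a smooth function $F$ on $\R^{d+1}$ such that $F=0$ and $\nabla F\ne0$ on $C$.

By Baire's theorem, one of the closed sets $\Omega_G\cap\J_d^{-1}(C)$ has nonempty interior in $\Omega_G$. That interior contains a channel $V_*=G_\gamma^u$. Therefore
\[
\Theta(V)=F(\J_d(V^u))
\]
vanishes on a neighborhood of $G_\gamma$ in $\Omega_G$, and $(b_0,\ldots,b_d)=\nabla F(\J_d(V_*))$ is nonzero.

We compute $\Theta'$. The derivative of $((1-\epsilon)V+\epsilon U)^-$ at $\epsilon=0$ is the signed measure $2(U\boxtimes V-V^-)$, and likewise for the plus transform. Iterating, the derivative of $((1-\epsilon)G_\gamma+\epsilon U)^u$ is $2^{|u|}(\tilde U-V_*)$. Here $\tilde U$ is obtained by combining $U$ successively with $G_\gamma,G_\gamma^{u_1},G_\gamma^{u_1u_2},\ldots$, serially or in parallel according to the letters $u_1,u_2,u_3,\ldots$ of $u$. Hence $\Theta'(U)=2^{|u|}\psi(\tilde U)$, where
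\[
\psi(U)=\sum_{j=0}^d2^jb_j\Big[I\big(U\boxtimes V_*^{\boxtimes(2^j-1)}\big)-I\big(V_*^{-^j}\big)\Big]
\]
and $V_*^{\boxtimes0}=B_1$.

The function $\psi$ is a test. Its $k$-th coefficient is $c_k$ times the value of the nonzero polynomial $\sum_j2^jb_jx^{2^j-1}$ at $x=m_k(V_*)$. Since $V_*$ is a non-erasure channel, these moments are all distinct. So some coefficient with $k\ge1$ is nonzero, and $\psi$ is nonconstant.

Applying property \ref{pr:test} a total of $|u|+1$ times shows that $U\mapsto\Theta'(U\circledast G_\gamma)$ is a nonconstant test. By property \ref{pr:flat}, all its coefficients with $k\ge1$ vanish. This is a contradiction.
\end{IEEEproof}

\section{Applications}\label{sec:app}
\subsection{Recursions and merging}
\begin{corollary}\label{cor:rec}
\textit{A tame recursion with $\hat I_s=I(W^s)$ for all $s$ exists if and only if $W$ is an erasure channel. More precisely, let $W$ be a non-erasure channel and fix a tame recursion of dimension $d$. Then there are a word $s$ and $\epsilon>0$ such that, for every initial state,
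\begin{equation}\label{eq:err}
\max_{0\le j\le d}\big|\hat I_{s-^j}-I(W^{s-^j})\big|\ge\epsilon.
\end{equation}}
\end{corollary}
\begin{IEEEproof}
Erasure channels have the recursion $x^2$, $2x-x^2$. For any other $W$, let $h:\R^d\to\R^{d+1}$ be tame. By (T) and theorem \ref{thm:main}, some $\J_d(W^s)$ lies outside the closure of $h(\R^d)$. Let $\epsilon$ be its distance from that set in the maximum norm. The choice $h=(g,g\circ f_-,\ldots,g\circ f_-^d)$ gives \eqref{eq:err}.
\end{IEEEproof}

The proof does not use how $x_s$ was computed. By Remark 1, tuning finitely many coefficients cannot drive the error to zero. There is also a version for families of channels that requires no tameness.

\begin{corollary}\label{cor:merge}
\textit{Let $\mathcal F$ be a closed set of channels. Suppose that, for some $d$, it is a countable union of families $\{V_x:x\in O\}$, where $O\subseteq\R^d$ is open and $x\mapsto\J_d(V_x)$ is real-analytic. If both polar transforms map $\mathcal F$ into itself, then $\mathcal F$ contains only erasure channels.}
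\end{corollary}
\begin{IEEEproof}
Cover each $O$ by countably many compact boxes contained in it, and apply (T) on each box. This places the compact set $\J_d(\mathcal F)$ in a countable union of smooth submanifolds of dimension at most $d$. Since $\mathcal F$ contains every $W^s$ with $W\in\mathcal F$, theorem \ref{thm:main} applies.
\end{IEEEproof}

Thus merging cannot be made exact by enlarging the Gaussian family to a family of this kind. The complete algorithm of \cite{qiwang} adds a growing number of merged terms, so it is not itself a recursion of fixed dimension. However, its merging step, treated there as exact, already changes the answer at $L=4$.

\begin{example}
\textit{We have $W_4^{(1)}=W\boxtimes W^{\boxtimes3}$. For $W=G_\gamma$, merging replaces $W^{\boxtimes3}$ by the channel $G_{\gamma'}$ with the same error probability. As $\gamma\to0$, we have $1-2P_e(G_\gamma)\sim\sqrt{2\gamma/\pi}$, so $\gamma'\sim(2/\pi)^2\gamma^3$. By \eqref{eq:mom}, the ratio of the merged capacity to the true capacity tends to $4/\pi^2$.}
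\end{example}

\subsection{Rate loss}
A construction only has to rank the subchannels, so it might achieve capacity while misestimating their capacities. We exclude this for two broad classes. The first involves no tameness assumption.

\begin{definition}
\textit{An information set is $q$-ordered if, among any $q+1$ distinct words of equal length at most $l$, there are two whose sections are nested.}
\end{definition}

Suppose that a real score is updated along the word by nondecreasing maps $f_-$ and $f_+$, and that the indices whose final score exceeds a threshold are selected. A prefix with a larger score then has a larger section, so the set is $1$-ordered. The maps may depend arbitrarily on $W$, on $L$ and on the level. For strictly increasing maps, the same holds when a prescribed number of indices is selected and ties are broken by index.

This covers the GA at any design SNR, the Bhattacharyya recursion, the reciprocal channel approximation and the polarization weight. If the maps also depend on the state of a $q$-state automaton that reads the word, the set is $q$-ordered.

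\begin{theorem}\label{thm:ordered}
\textit{For every non-erasure channel $W$ and every $q\ge1$, there is $\delta(W,q)>0$ such that all $q$-ordered information sets that are decodable on $W$ satisfy
\[
\limsup_{L\to\infty}|\A(L)|/L\le I(W)-\delta(W,q).
\]}
\end{theorem}
\begin{IEEEproof}
We use the comparison of subchannels from the compound capacity bound of \cite{compound}, but between descendants of the single channel $W$.

For $0\le j\le q$, choose $\gamma_j$ by continuity so that $V_j=G_{\gamma_j}^{-^j}$ has capacity $1/2$. On a Gaussian channel, the density of $|T|$ is bounded above on $[0,1]$ and bounded away from zero on $[0,1/2]$. Comparison with a product of $2^j$ uniform variables shows that, on $V_j$,
\[
\Pr(|T|\le t)\asymp t\,\big(\ln(1/t)\big)^{2^j-1}\qquad(t\to0).
\]
Hence the $V_j$ are distinct. By property \ref{pr:cross}, each ordered pair $i\ne j$ has a word $w_{ij}$ with $I(V_i^{w_{ij}})>I(V_j^{w_{ij}})$. These finitely many strict inequalities survive small perturbations. So theorem \ref{thm:gauss} gives words $p_0,\ldots,p_q$ of equal length with
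\[
\epsilon_{ij}=I(W^{p_iw_{ij}})-I(W^{p_jw_{ij}})>0\qquad(i\ne j).
\]
Put $\delta=\min_{i\ne j}2^{-|p_iw_{ij}|}\epsilon_{ij}$.

For each large $L$, some pair $i\ne j$ has $\A_{p_i}\subseteq\A_{p_j}$. By property \ref{pr:local},
\[
R_{p_iw_{ij}}\le R_{p_jw_{ij}}\le I(W^{p_iw_{ij}})-\epsilon_{ij}+o(1).
\]
Every other word $p$ of this length has $R_p\le I(W^p)+o(1)$. Averaging over all words of this length and using \eqref{eq:cons} proves the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:tame}
\textit{For every non-erasure channel $W$ and every tame recursion, there is $\delta>0$ with the following property. For each $L$, choose any initial state for which no capacity is created, that is,
\[
\hat I_\emptyset\le I(W),\qquad \hat I_{s-}+\hat I_{s+}\le2\hat I_s\quad(|s|<l).
\]
If the sets $\A(L)$ are decodable on $W$ and $\min_{s\in\A(L)}\hat I_s\to1$, then $\limsup|\A(L)|/L\le I(W)-\delta$.}
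\end{theorem}
\begin{IEEEproof}
Take $s$ and $\epsilon$ from corollary \ref{cor:rec}. For each large $L$ there is a length $k\le|s|+d$ at which one of the differences $I(W^p)-\hat I_p$ has absolute value at least $\epsilon$. The sum of these differences over $|p|=k$ is nonnegative, so their positive parts add up to at least $\epsilon$.

The average estimate over the length-$l$ extensions of $p$ is at most $\hat I_p$. Therefore $R_p\le\hat I_p+o(1)$. Together with property \ref{pr:local}, this gives
\[
\frac{|\A(L)|}{L}\le2^{-k}\sum_{|p|=k}\min\{I(W^p),\hat I_p\}+o(1)\le I(W)-2^{-|s|-d}\epsilon+o(1).
\]
\end{IEEEproof}

\textbf{Remark 2:} The gap in theorem \ref{thm:tame} cannot be uniform over dimensions, since the degrading construction of \cite{talvardy} approaches capacity as its alphabet grows. In theorem \ref{thm:ordered}, a restriction on the decoder is necessary. Reed--Muller codes are $1$-ordered and achieve capacity under maximum-likelihood decoding \cite{abbe}.

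\subsection{Polar code construction by Gaussian approximation}
For the usual Gaussian constructions, the failure is much stronger than a gap to capacity. Put $b(\gamma)=(1+\gamma)^{-1/2}e^{-\gamma/2}$.

\begin{definition}\label{def:ga}
\textit{A Gaussian rule starts from a design SNR $\hat\gamma_\emptyset=\gamma_0$ and sets $\hat\gamma_{s+}=2\hat\gamma_s$ and $\hat\gamma_{s-}=f(\hat\gamma_s)$. Here $f:(0,\infty)\to(0,\infty)$ satisfies
\[
f(\gamma)\le\max\{\gamma,C_0\},\qquad \Phi(f(\gamma))\le2\Phi(\gamma),
\]
for some constant $C_0$ and some function $\Phi$ with $\Phi\asymp b$ on $(0,\infty)$. Its code of rate $R$ uses the $\lfloor RL\rfloor$ indices with the largest $\hat\gamma_s$, with ties broken arbitrarily.}
\end{definition}

\begin{example}
\textit{The following are Gaussian rules.
\begin{enumerate}
\item The exact GA \cite{chung,trifonov}: $\Phi=1-\mu_1$ and $\Phi\circ f=2\Phi-\Phi^2$.
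\item Merging by error probability, as in \cite{qiwang}: $\Phi(\gamma)=Q(\sqrt\gamma)$ and $\Phi\circ f=2\Phi(1-\Phi)$.
\item Merging by capacity: $\Phi(\gamma)=1-I(G_\gamma)$ and $\Phi(f(\gamma))=2\Phi(\gamma)-\Phi(2\gamma)$.
\item The reciprocal channel approximation \cite{ochiai}: $\Phi(\gamma)=1-I(G_\gamma)$ and $\Phi(f(\gamma))=I(G_{2\gamma^*})$, where $I(G_{\gamma^*})=\Phi(\gamma)$.
\end{enumerate}
In each case $\Phi$ is strictly decreasing and $\Phi\le\Phi\circ f\le2\Phi$. The relation $\Phi\asymp b$ follows from \eqref{eq:nu}, \eqref{eq:nug} and dominated convergence.}
\end{example}

\begin{theorem}\label{thm:ga}
\textit{Fix a Gaussian rule and the channel $W=G_\gamma$, $\gamma>0$. There is $\epsilon_0>0$ such that the following holds for every fixed design SNR $\gamma_0\ge\gamma-\epsilon_0$ and every fixed rate $R\in(0,1)$. For any choice of frozen bits and any successive list decoders with list size $2^{o(L)}$, the block error probability of the resulting codes tends to one as $L\to\infty$.}
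\end{theorem}
\begin{IEEEproof}
By definition \ref{def:ga}, there is $C_1\ge1$ such that
\begin{equation}\label{eq:iter}
b(f^k(x))\le C_12^kb(x)\qquad(k\ge0,\ x>0).
\end{equation}
If $f(x)\le x$, this gives $e^{-f(x)/2}\le2C_1e^{-x/2}$. Hence $f(x)\ge x-C_2$ for all $x$, where $C_2=2\ln(2C_1)$.

\textbf{Step 1: An optimistic estimate.}
We find a word $s$ with $e^{-\hat\gamma_s/2}<Z(W^s)$. Fix $t$ so large that $9C_1\sqrt{1+2t}<t/2$. Choose $r$ with $\Gamma=2^r\gamma\ge t^2$, and put $\epsilon_0=2^{-r}$. Then choose $K=2^k\ge1$ such that
\[
a=\frac{Ke^{-\Gamma/2}}{\sqrt{8\pi\Gamma}}\in\Big(\frac{e^{-t/2}}8,\frac{e^{-t/2}}4\Big],
\]
and let $s=+^r-^k$. The channel $W^s$ is the serial combination of $K$ copies of $G_\Gamma$. Denote their LLRs by $\Lambda_1,\ldots,\Lambda_K$. By \eqref{eq:nug}, $K\Pr(|\Lambda_1|\le t)\le2ae^{t/2}\le1/2$.

On $W^s$ we have $\sqrt{1-T^2}\ge\max_j\operatorname{sech}(\Lambda_j/2)$. Keep only the event that exactly one $|\Lambda_j|$ is at most $t$. By \eqref{eq:nu},
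\[
Z(W^s)\ge\tfrac12K\,\nu_{G_\Gamma}([-t,t])\ge a\,t\,e^{-t^2/(8\Gamma)}\ge at/2.
\]
On the other hand, $2^r\gamma_0\ge\Gamma-1$, so \eqref{eq:iter} gives $b(\hat\gamma_s)\le C_1Kb(\Gamma-1)\le9C_1a$. If $\hat\gamma_s\le2t$, then $e^{-\hat\gamma_s/2}\le9C_1a\sqrt{1+2t}$. Otherwise $e^{-\hat\gamma_s/2}\le e^{-t}\le8a$. Both bounds are smaller than $at/2$.

\textbf{Step 2: Amplifying the error.}
Choose $\zeta$ with $e^{-\hat\gamma_s/2}<\zeta<Z(W^s)$. Let $N=2^i$, choose $j$ with $\zeta^{-N}\le2^j<2\zeta^{-N}$, and put $p=s\,+^i\,-^j$. As $i\to\infty$, \eqref{eq:iter} gives
\[
b(\hat\gamma_p)\le2C_1\zeta^{-N}e^{-N\hat\gamma_s/2}\to0,
\]
so $\hat\gamma_p\to\infty$.

By Chernoff's theorem \cite{chernoff}, the error probability of $N$ parallel copies of a symmetric channel $V$ is $Z(V)^Ne^{o(N)}$. Thus $2^jP_e(W^{s+^i})\to\infty$, and
\[
I(W^p)\le\big(1-2P_e(W^{s+^i})\big)^{2^j}\to0.
\]
For every $\epsilon\in(0,1)$ we therefore have a word $p$ with
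\begin{equation}\label{eq:bad}
\hat\gamma_p\ge1/\epsilon,\qquad I(W^p)\le\epsilon.
\end{equation}

\textbf{Step 3: Many extensions of $p$ are selected.}
As in the rate-dependent analysis of \cite{hmtu}, the ranking is governed by the number of plus signs. Let $\tau=R^{-1/2}$ and $C_3=\max\{\gamma_0,C_0\}$. Every word $v$ has $\hat\gamma_v\le C_32^{\mathrm{wt}(v)}$. By Chebyshev's inequality, at most a fraction $R/4$ of the words of length $l$ have $\mathrm{wt}(v)>l/2+\tau\sqrt l$. Hence, for large $L$, every index with
\begin{equation}\label{eq:sel}
\hat\gamma_v>C_3\,2^{l/2+\tau\sqrt l}
\end{equation}
is selected.

Let $u$ be a uniform word of length $l-|p|$. From $f(x)\ge x-C_2$ we get
\[
2^{-\mathrm{wt}(u)}\hat\gamma_{pu}\ge\hat\gamma_p-C_2\sum_{h=1}^{|u|}2^{-\mathrm{wt}(u_1\cdots u_h)}.
\]
The sum has mean at most $\sum_{h\ge1}(3/4)^h=3$. By Markov's inequality and \eqref{eq:bad}, $\hat\gamma_{pu}\ge2^{\mathrm{wt}(u)-1}$ with probability at least $1-6C_2\epsilon$. By the central limit theorem, $\Pr(\mathrm{wt}(u)>l/2+2\tau\sqrt l)\to Q(4\tau)$. For large $l$, these two events together imply \eqref{eq:sel} for $v=pu$. Therefore
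\[
\liminf_{L\to\infty}R_p\ge Q(4\tau)-6C_2\epsilon.
\]
For small $\epsilon$, the right side exceeds $\epsilon\ge I(W^p)$. By property \ref{pr:local}, the sets are not decodable along any infinite sequence of lengths. This is the assertion.
\end{IEEEproof}

\textbf{Remark 3:} The failure does not come from numerical error, so improving the approximation of $\Phi$ cannot remove it. Its source is visible in Step 1. After a long serial run, the true Bhattacharyya parameter is at least of order $at$, while the Gaussian rule predicts at most order $a\sqrt t$. A cyclic redundancy check of $o(L)$ bits changes each local rate by $o(1)$, so it does not help either.

\section{Discussions}\label{sec:dis}
\subsection{Conclusion}
A tame recursion of fixed dimension computes the polarized capacities of a BMC exactly when that BMC is an erasure channel. On every other channel, ordered constructions and the tame constructions of theorem \ref{thm:tame} lose a constant amount of rate under successive decoding with subexponential lists. Under the same decoders, Gaussian rules designed at the true SNR fail on the Gaussian channel at every positive rate.

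\subsection{Future works}
Our proofs give no useful numerical value for the gaps, or for the length at which theorem \ref{thm:ga} takes effect. They are therefore consistent with the good performance of the GA at practical lengths \cite{vangala}. It would be useful to estimate that length, and to determine the best rate of $1$-ordered codes on the Gaussian channel. It also remains open whether corollary \ref{cor:rec} holds for Lipschitz recursions on a compact state space, and which channels admit tame recursions for larger kernels or larger input alphabets.

\appendices
\section{Proof of property \ref{pr:local}}
The argument is the strong converse for list decoding, applied to one block of indices. A related connection between list size and conditional entropy appears in \cite{coskun}.

The indices with prefix $p$ form an interval $i_0<i\le i_1$ of length $N=2^{l-|p|}$. Let $\mathcal C$ be the span of the rows of the generator matrix with index greater than $i_1$. Applying the output symmetry of $W$ on the support of a word of $\mathcal C$ leaves all path metrics up to $i_1$ unchanged. Hence the joint law of $U_1^{i_1}$ and the list at stage $i_1$ does not change if $U_{i_1+1}^L$ is replaced by independent uniform bits.

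Make this replacement and condition on $U_1^{i_0}$. By the recursive structure of the transform \cite{arikan}, the length-$N$ polar transform of $U_{i_0+1}^{i_1}$ is now sent through $N$ independent symmetric channels equivalent to $W^p$. It carries one of $2^{NR_p}$ equally likely messages.

Let $\imath$ be the information density, taken with respect to the output law under independent uniform inputs. For every message, $\imath$ is a sum of $N$ independent copies of $\log(1+T)$, where $T$ belongs to $W^p$. Each copy has mean $I(W^p)$. If the list size is at most $S$, a change of measure gives, for every $\epsilon>0$,
\[
\Pr(\text{the true prefix is on the list})\le\Pr\big(\imath>N(I(W^p)+\epsilon)\big)+S\,2^{N(I(W^p)+\epsilon-R_p)}.
\]
The first term tends to zero by the law of large numbers. Since $p$ is fixed, $S=2^{o(N)}$. So the second term also tends to zero along any sequence of lengths with $R_p\ge I(W^p)+2\epsilon$. Decodability excludes such a sequence, which proves the property.

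\end{document}
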